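\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\ga{\gamma}
\def\ka{\kappa}
\def\om{\omega}
\def\cE{{\cal E}}\def\cF{{\cal F}}\def\cG{{\cal G}}\def\cH{{\cal H}}
\def\cI{{\cal I}}\def\cJ{{\cal J}}\def\cN{{\cal N}}\def\cP{{\cal P}}
\def\cQ{{\cal Q}}\def\cX{{\cal X}}
\def\gR{{\mathfrak R}}
\def\pre{p_{\rm re}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\cont}{cont}
\DeclareMathOperator{\dist}{dist}
\newcounter{ss}[section]
\newcommand{\ssun}[1]{\par\medskip\noindent\stepcounter{ss}%
{\bf\arabic{section}.\arabic{ss}~~#1.}\ }
\newcommand{\proof}[1][Proof]{\par\smallskip\noindent{\it #1.}\ }
\newcommand{\qed}{\ $\bullet$\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Return times and critical degrees of contact for left invariant
control systems on simply connected solvable Lie groups}
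\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a simply connected solvable Lie group, $p\neq0$ a vector in its Lie
algebra, and $T(\ep)$ the infimum of durations of closed curves whose left
invariant velocity stays within $\ep$ of $p$. We prove that, as $\ep\to0$,
either $T(\ep)$ has one of the orders $\ep^{-1}$, $\ep^{-1}|\log\ep|$,
$(\ep^{k}|\log\ep|^{l})^{-1/(k-1)}$, or $\log T(\ep)$ has the order
$\ep^{-1/l}$, or $T(\ep)=\infty$. An algebraic rule selects the case and the
integers $k,l$. For the direct product $\R\times G$ we also find the critical
degree of contact of a cone with the Lie algebra of $G$ at $p$, above which the
attainable set is a halfspace. Its possible values fill $[1,2]\cup\{\infty\}$.
\end{abstract}

\section{Introduction}
Let $G$ be a simply connected solvable Lie group, $\cG$ its Lie algebra with a
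euclidean norm $|\ |$, and $p\in\cG$, $p\neq0$. Curves are assumed to be
Lipschitz, and the velocity of a curve $g$ is $g^{-1}g'\in\cG$. A
{\it trajectory} with the control $u$ is a solution of
$$g^{-1}g'=p+u(t),\qquad 0\leq t\leq T,\quad T>0.$$
The {\it return time} $T(\ep)$ is the infimum of the durations $T$ of closed
trajectories with $|u|\leq\ep$; it is $\infty$ if there are none. It measures
how hard it is to control the system defined by a narrow cone around $p$. Our
question is: which rates of growth can $T(\ep)$ have as $\ep\to0$?

The qualitative side is known. By the theorems of Hilgert, Hofmann, and Lawson
\cite{HHL} for nilpotent $G$ and of Lawson \cite{La} for solvable $G$, a convex
cone with interior points is controllable if and only if it lies in no halfspace
bounded by a subalgebra. Gichev \cite{Gi} gave a quantitative version for
nilpotent groups of step $d>2$: if $p\in\cG^k\setminus\cG^{k+1}$, where $\cG^k$
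is the lower central series and $k=d$ or $d-1$, then
$T(\ep)=O(\ep^{-k/(k-1)})$. We shall prove that for solvable groups the complete
list of possibilities is
\begin{gather*}
T\asymp\ep^{-1},\qquad T\asymp\ep^{-1}|\log\ep|,\qquad
T\asymp\ep^{-\frac k{k-1}}|\log\ep|^{-\frac l{k-1}}\quad(k\geq2,\ l\geq0),\\
\log T\asymp\ep^{-1/l}\quad(l\geq1),\qquad T=\infty,
\end{gather*}
with integer $k,l$, and that each of them occurs. In particular, there is a gap:
the return time is either $O(\ep^{-2})$ or at least $\exp(\ep^{-c})$ for some
$c>0$.

In \cite{Gi}, estimates of this kind show that the attainable set is a halfspace
if the control cone has a degree of contact greater than $d/(d-1)$ with a
suitable subspace at a point of $\cG^d$. We find the critical degree of contact
with $\cG$ for cones in $\R\times\cG$, for all solvable $\cG$ and all $p$. It has
the same gap: either every degree greater than 2 is sufficient or no finite degree
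is. However, outside the nilpotent case it need not be the exponent of $T(\ep)$.
It depends on ratios of roots and takes every value in $[1,2]$ already for
$\dim G=4$. We do not treat contact of exactly the critical degree. Nor do we
treat semidirect products with $\R$ or contact with a proper subspace of $\cG$,
which \cite{Gi} allows.

The return time is an analogue of the chain recurrence time, which Richeson and
Wiseman \cite{RW} studied for maps of compact spaces. In nilpotent groups it
reflects the distortion of the subgroup $\exp\R p$. Distortion in solvable groups
was studied by Osin \cite{Os}, but it does not determine $T(\ep)$: in Example~3
below it is exponential for all $k$ and $l$. Some of our tools are borrowed. The
splitting of $\ad$ in Subsection~2.2 comes from the construction of the nilshadow
(see \cite{Br}). Brackets are sorted by the directions of their weights in the work
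of Cornulier and Tessera on Dehn functions \cite{CT}. Passing to a nilpotent limit
and returning by a degree argument is a standard method for local controllability,
see Sussmann \cite{Su}.

\section{Preliminaries and statement of the results}
We write $x\lesssim y$ if $x\leq Ay$, and $x\asymp y$ if $x\lesssim y\lesssim x$.
The positive constants $A,c$ may change from line to line. They depend only on
$G$, $p$, and other fixed data, never on a trajectory or on the parameters
$\ep,R,s,\tau$.

\ssun{Nilpotent groups}
If a curve $n$ in a simply connected nilpotent group starts at $e$ and has the
velocity $\xi$, then by the continuous Campbell--Hausdorff formula \cite{St}
\begin{equation}\label{CH}
\log n(T)=\sum_{q\geq1}\int_{[0,T]^q}c_q(t_1,\dots,t_q)\,
[\xi(t_1),[\dots,\xi(t_q)]\dots]\,dt_1\dots dt_q,
\end{equation}
where the sum is finite and $|c_q|$ is bounded in terms of $q$.

Let $H$ be such a group, $\cH$ its euclidean Lie algebra, and
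$\cH=\cH^1\supset\cH^2\supset\dots$ the lower central series. A linear form $\la$
vanishing on $\cH^2$ is also regarded as a homomorphism $H\to\R$. Let $B_\la(R)$
be the intersection of its kernel with the closed Riemannian ball $B_0(R)$ of
radius $R>0$ at $e$, and put
$$\Pi_\la(R)=\Big\{\sum\nolimits_j R^jx_j:\ x_j\in\cH^j\cap\ker\la,\ |x_j|\leq1\Big\}.$$
Then
\begin{equation}\label{box}
\log B_\la(R)\subseteq A\,\Pi_\la(R),\qquad \exp\Pi_\la(R)\subseteq B_\la(AR).
\end{equation}
The first inclusion follows from (\ref{CH}). For the second, lift each $x_j$ to a
bounded element $\tilde x_j$ of degree $j$ in the free nilpotent algebra generated
by the space $\cH$. Join $e$ to $\exp\sum\tilde x_j$ by a horizontal curve of
bounded length, dilate it by $R$, and project to $H$. In the same way, for
$x\in\cH^j$ and $t>0$ we join $e$ to $\exp tx$ by a curve whose velocity is
$t^{1/j}$ times a fixed function on $[0,1]$. We call it the {\it standard curve}.

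Let $f$ be a polynomial map of bounded degree, with values in a normed space,
defined on $H$ or on a segment $I$. Then, respectively,
\begin{equation}\label{pol}
\sup_{B_\la(AR)}\|f\|\lesssim\sup_{B_\la(R)}\|f\|,\qquad
\sup_I\|f'\|\lesssim|I|^{-1}\sup_I\|f\|,
\end{equation}
with constants independent of the norm. The first inequality follows from
(\ref{box}) by restricting $f\circ\exp$ to lines through $0$. The second one is
Markov's inequality.

\ssun{Roots and weights}
Put $\cN=[\cG,\cG]$ and fix a Cartan subalgebra $\cH$ of $\cG$. Then
$\cG=\cH+\cN$, and the corresponding subgroups $H,N$ are closed, simply connected,
and nilpotent. The roots $\alpha:\cH\to\mathbb C$, among which we count $0$, vanish
on $\cH\cap\cN$; we extend them by zero on $\cN$. For $x\in\cH$ write
$\ad x=\sigma(x)+\nu(x)$, where $\sigma(x)$ acts as $\alpha(x)$ on the generalized
root space of $\alpha$. Both summands are derivations, $\sigma(\cH)$ commutes with
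$\nu(\cH)$, and $\nu$ is a representation of $\cH$ by nilpotent operators. Thus
$U(\exp x)=e^{\nu(x)}$ is a polynomial action of $H$ by automorphisms.

Grouping the roots by their real parts, we get a gradation $\cN=\bigoplus\cN_\la$.
The real forms $\la$ with $\cN_\la\neq0$ are the {\it weights}. On $\cN_\la$,
\begin{equation}\label{Ad}
\Ad h=e^{\la(h)}U(h)O(h),\qquad h\in H,
\end{equation}
where the operators $O(h)$ form a bounded group and preserve every
$\ad\cH$-invariant subspace. For $\la\neq0$ let $a_\la\in\cH$ be the unit vector at
which $\la$ is maximal, and put $|\la|=\la(a_\la)$. The vector $a_\la$ depends only
on the ray of $\la$.

Suppose that $p\in\cN$. Let $\cE$ be the linear span of $\Ad(H)p$. Then
$\cE=\cE_{\rm re}\oplus\cE_{\rm nr}$, where $\cE_{\rm re}=\bigoplus\cE_\ga$
corresponds to the real roots $\ga$ and $\cE_{\rm nr}$ to the other ones. On
$\cE_\ga$ we have $O(h)=1$. Denote by $\pre$, $p_\ga$, $p_{\rm nr}$ the components
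of $p$. Let $\cP=\sum_{q\geq0}(\ad\cN)^q\cE$ be the ideal generated by $p$, and put
$$\cJ=[\cN,\cP].$$
Since $\cN$ is nilpotent, $\cJ\neq\cP$; hence $p\notin\cJ$.

\ssun{Words}
A {\it letter} is an expression of one of two kinds. The first kind is
$$\nu(x_1)\dots\nu(x_q)\,\nu(a_\la)^ly,\qquad
y\in\cN_\la,\quad x_i\in\cH^{j_i}\cap\ker\la,\quad q,l\geq0,$$
where $l=0$ if $\la=0$. It has the {\it weight} $\la$, the {\it length}
$1+j_1+\dots+j_q$, and the {\it height} $l$. The second kind is an element of
$\cH^j\cap\cN$; it has weight $0$, length $j$, and height $0$.

A {\it word} is a letter or an iterated bracket of letters. Its weight and length
are the sums of those of its letters. If exactly one letter has nonzero weight,
then the height of the word is the height of this letter; otherwise it is $0$. The
{\it rank} of a word is the pair (length, height); ranks are ordered
lexicographically. A word is {\it mixed} if two of its letters have nonzero weights
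on different rays. The {\it index} of a word is
\begin{itemize}
\item $1/k$, if it has length $k$ and all its letters have weight $0$;
\item $\min\rho_i$, if it has weight $\ga\neq0$ and its letters have length $1$
and weights $\rho_i\ga$, $\rho_i\geq0$;
\item $0$ in all other cases, in particular for mixed words.
\end{itemize}
These data are attached to expressions rather than to their values in $\cN$. They
depend only on the {\it type} of a word, that is, on the list of weights, lengths,
and heights of its letters. By nilpotency, words with nonzero values have finitely
many types.

Let $\cX$ be the span of $\cJ$ and the mixed words, $\cF^{k,l}$ the span of $\cX$
and the words of rank $\geq(k,l)$, and $\cQ(w)$, $w\geq0$, the span of $\cX$ and
the words of index $\leq w$.

\begin{lemma}
The spaces $\cX$, $\cF^{k,l}$, $\cQ(w)$ are ideals of $\cG$.
\end{lemma}
\proof Bracketing with a new letter, or replacing a letter by a longer one of the
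same weight, keeps a mixed word mixed, raises the rank, and does not raise the
index. So it is enough to check that, for $x\in\cH$, $\ad x$ takes a letter to a sum
of letters of the same weight, each of which is longer or of the same type. This is
clear for letters of the second kind and for the summand $\sigma(x)$. Moving
$\nu(x)$ past $\nu(x_i)$ creates a term with $\nu([x,x_i])$, which is longer.
Finally, $x$ is the sum of an element of $\ker\la$, which lengthens the letter,
and (if $\la\neq0$) a multiple of $a_\la$, whose action can be absorbed in $y$.\qed

We have $\cF^{1,0}=\cQ(1)=\cN$, $\cF^{k,l}=\cF^{k+1,0}$ for large $l$, and
$\cF^{k,0}=\cX$ for large $k$. Hence, if $\pre\notin\cX$, there is a greatest pair
$(k,l)$ with $\pre\in\cF^{k,l}$. We call it the {\it rank of} $p$. Put
$$\om=\min\{w\geq0:\ \pre\in\cQ(w)\},$$
and $\om=1$ if $p\notin\cN$. Words of length $1$ have index $1$, and all other words
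have index $\leq\frac12$. Therefore, $\om\leq\frac12$ if $p\in\cN$ and
$\pre\in\cF^{2,0}$, and $\om=1$ otherwise.

\ssun{Degree of contact}
Identify $\cG$ with $\{0\}\times\cG$ and put $\R^+=[0,\infty)$. Let
$C\subseteq\R^+\times\cG$ be a closed convex cone with nonempty interior, $p\in C$.
Its attainable set $\gR(C)\subseteq\R^+\times G$ is the closure of the set of
endpoints of curves starting at the identity with velocities in $C$. Equivalently,
it is the closed semigroup generated by $\exp C$. Following \cite{Gi}, we write
$\cont(C,\cG,p)\geq\ka$ if $\dist(p+y,C)\lesssim|y|^\ka$ for small $y\in\cG$. We
write $\cont(C,\cG,p)\leq\ka$ if $\dist(p+y,C)\gtrsim|y|^\ka$ for small $y\in\cG$
orthogonal to $p$. For every $\ka>1$, both conditions hold for the cone
$$\{(t,\beta p+y):\ t,\beta\geq0,\ y\perp p,\ |y|^\ka\leq t\beta^{\ka-1}\},$$
which meets $\cG$ in the ray $\R^+p$.

\ssun{Statement of the main results}
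In both theorems $G$ is simply connected and solvable, and $p\neq0$.

\begin{theorem}
If $p\notin\cN$, then $T(\ep)=\infty$ for small $\ep$. If $p\in\cN$, then for small
$\ep$
\begin{itemize}
\item[\rm(a)] $T(\ep)\asymp\ep^{-1}$ if $\pre\in\cJ$;
\item[\rm(b)] $T(\ep)\asymp\ep^{-1}|\log\ep|$ if $\pre\in\cX\setminus\cJ$;
\item[\rm(c)] $T(\ep)\asymp\ep^{-\frac k{k-1}}|\log\ep|^{-\frac l{k-1}}$ if $p$ has
rank $(k,l)$, $k\geq2$;
\item[\rm(d)] $\log T(\ep)\asymp\ep^{-1/l}$ if $p$ has rank $(1,l)$, $l\geq1$;
\item[\rm(e)] $T(\ep)=\infty$ if $p$ has rank $(1,0)$.
\end{itemize}
\end{theorem}

\begin{theorem}
Put $\ka_0=1/(1-\om)$, so that $\ka_0\in[1,2]$ in the cases {\rm(a)--(c)} and
$\ka_0=\infty$ otherwise. Let $C\subseteq\R^+\times\cG$ be a closed convex cone with
nonempty interior, $p\in C$, and $1<\ka<\infty$.
\begin{itemize}
\item[\rm(1)] If $\cont(C,\cG,p)\geq\ka$ and $\ka>\ka_0$, then $\gR(C)=\R^+\times G$.
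\item[\rm(2)] If $\cont(C,\cG,p)\leq\ka$, $\ka<\ka_0$, and $C\cap\cG=\R^+p$, then
$\exp(-p)\notin\gR(C)$.
\end{itemize}
\end{theorem}

If $\cG$ is nilpotent and $p\in\cG^k\setminus\cG^{k+1}$, $k\geq2$, then the rank is
$(k,0)$ and $\om=1/k$, in agreement with the exponents in \cite{Gi}. The following
examples realize all cases of Theorem~1 and all values of $\ka_0$.

\smallskip\noindent{\it Example 1.}
Let $G$ be the universal cover of the group of orientation preserving motions of
the plane, and let $p$ generate translations. Then $\pre=0$, which is the case (a).

\smallskip\noindent{\it Example 2.}
Let $\cG$ have a basis $a,x,y,p$ with the relations $[x,y]=p$, $[a,x]=x$,
$[a,y]=\beta y$, $[a,p]=(1+\beta)p$, $[x,p]=[y,p]=0$. Here $\cJ=0$. If $\beta<0$,
then $[x,y]$ is mixed, so we have the case (b) and $\ka_0=1$. If $0<\beta\leq1$,
then the rank is $(2,0)$ and $\om=\beta/(1+\beta)$. Thus $T(\ep)\asymp\ep^{-2}$ for
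all these $\beta$, whereas $\ka_0=1+\beta$.

\smallskip\noindent{\it Example 3.}
For $k\geq1$, $l\geq0$ let $\cG=\R^2\ltimes\R[X,Y]/(X^k,Y^{l+1})$, where the second
factor is abelian and the standard basis of $\R^2$ acts by multiplication by $X$ and
by $1+Y$. Then $\cX=0$, and $\cF^{i,j}$ is the ideal $(X^i,X^{i-1}Y^j)$ of the ring.
Hence $p=X^{k-1}Y^l$ has rank $(k,l)$.

\section{Lower bounds for the return time}
Let $g$ be a closed trajectory with the control $u$. If $p\notin\cN$, then the
projection to the vector group $G/N$ gives
\begin{equation}\label{ab}
T\lesssim\int_0^T|u|\,dt,
\end{equation}
which proves the first assertion of Theorem~1. In the rest of this section and in
the next one, $p\in\cN$.

Fix a linear splitting $u=u_H+u_N$ with $u_H\in\cH$, $u_N\in\cN$. Let $h$ be a curve
in $H$ with the velocity $u_H$ and an arbitrary initial point. After a left
translation, $g(0)=h(0)$. Then $gh^{-1}$ is a curve in $N$ with the velocity
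$\Ad(h)(p+u_N)$, and its endpoint is the inverse of $h_1=h(T)h(0)^{-1}$. In
particular, $h_1\in H\cap N$. Let $n$ be the curve starting at $e$ with the velocity
$\Ad(h)u_N$. Since $\cE$ is central in $\cN$ modulo $\cJ$,
\begin{equation}\label{id}
\int_0^T\Ad(h)p\,dt\equiv-\log\big(n(T)h_1\big)\pmod\cJ.
\end{equation}
All lower bounds will be derived from this identity.

\begin{lemma}\label{psi}
Let $\cI\subseteq\cN$ be an ideal of $\cG$, $\pre\notin\cI$. Then there are a real
root $\ga$ and a linear form $\psi$ on $\cN$ which vanishes on $\cI$ and on all
$\cN_\la$, $\la\neq\ga$, and satisfies $\psi(\Ad(h)p)=e^{\ga(h)}$ for $h\in H$.
\end{lemma}
\proof Choose a real root $\ga$ with $p_\ga\notin\cI$. If $p_\ga$ belonged to the
$\cH$-module $\cI+\nu(\cH)\cE_\ga$, then this module would contain $\cE_\ga$, and
iteration would give $\cE_\ga\subseteq\cI$. So $p_\ga$ does not belong to it. The
module is compatible with the root decomposition. Hence there is $\psi$ which
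vanishes on it and on the components of all roots other than $\ga$, with
$\psi(p_\ga)=1$.\qed

\begin{lemma}\label{low}
Let $\cI,\ga$ be as in Lemma~\ref{psi} and $\cI\supseteq\cX$. For a closed
trajectory, let $s(t)$ be any primitive of $\ga(u(t))$, with $s=0$ if $\ga=0$, and
let $R\geq|s(0)|+\int|u|$, $R>0$. Assign to a letter of length $j$ and height $l$
the factor $R^j$ if its weight is $0$, and the factor
$$R^{j-1}\int_0^Te^{\rho s}|s|^l|u|\,dt$$
if its weight is $\rho\ga\neq0$. Then
\begin{equation}\label{W}
\int_0^Te^{s}dt\lesssim\sum\ \prod(\mbox{factors of the letters}),
\end{equation}
where the sum is over the types of words of weight $\ga$ with values outside $\cI$.
\end{lemma}
\proof These words are not mixed, so their letters have weights $\rho\ga$,
$0\leq\rho\leq1$. Take $h(0)=\exp(s(0)a_\ga/|\ga|)$, or $h(0)=e$ if $\ga=0$. Then
$\ga(h(t))=s(t)$, and $h(t),h_1\in B_0(AR)$. Apply $\psi$ to (\ref{id}). On the left
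we get $\int e^s$. On the right we use (\ref{CH}) for the curve $n$ followed by an
arc of unit duration with the velocity $\log h_1$.

By (\ref{box}), $\log h_1=\sum R^jx_j$ with bounded $x_j\in\cH^j$. All $x_j$ lie in
$\cN$, because $\log h_1$ and $\cH^2$ do; thus $x_j$ is a letter of length $j$.
Split $u_N$ according to weights. Components whose weights are not of the form
$\rho\ga$, $0\leq\rho\leq1$, enter only brackets annihilated by $\psi$. If
$y\in\cN_0$, then by (\ref{Ad}) and (\ref{box}) $\Ad(h)y$ is a sum of terms
$R^{j-1}z$, where $z$ is a letter of length $j$ and $|z|\lesssim|y|$. If
$y\in\cN_{\rho\ga}$, $\rho\ga\neq0$, write $h=b\exp(sa_\ga/|\ga|)$ with
$b\in B_\ga(AR)$. Then
$$\Ad(h)y=e^{\rho s}\,e^{\nu(\log b)}\,e^{s\nu(a_\ga)/|\ga|}\,O(h)y$$
is a sum of terms $e^{\rho s}s^lR^{j-1}z$, where $z$ is a letter of length $j$ and
height $l$ and $|z|\lesssim|y|$. Substituting these sums in (\ref{CH}) and dropping
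the words annihilated by $\psi$, we obtain (\ref{W}).\qed

\proof[Proof of the lower bounds in Theorem 1]
Let $|u|\leq\ep$, where $\ep$ is small. Take $h(0)=e$ in (\ref{id}). If $\ep T$ is
less than a small constant, then the left side has norm $\gtrsim T$ in $\cN/\cJ$,
since $p\notin\cJ$, while the right side has norm $\lesssim\ep T$. This is
impossible, so in all cases
\begin{equation}\label{one}
T\gtrsim1/\ep.
\end{equation}

If $\pre\notin\cJ$, apply to (\ref{id}) the form $\psi$ for $\cI=\cJ$. The operator
$\Ad h$ has norm at most $e^{A\ep T}$, so (\ref{CH}) gives
$Te^{-A\ep T}\lesssim e^{A\ep T}$. With (\ref{one}) this yields
$\ep T\gtrsim|\log\ep|$.

Let $p$ have rank $(k,l)$. Apply Lemma~\ref{low} to $\cI=\cF^{k,l+1}$, normalizing
$s$ by $\int e^s=T$. Then $s$ vanishes somewhere, so by (\ref{one}) we may take
$R=A\ep T\geq2$. Since $|s'|\lesssim\ep$, we have $s\geq\max s-1$ on an interval of
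length $\gtrsim1/\ep$. Hence $e^{\max s}\lesssim R$, and for each fixed $i\geq0$
$$\int e^s|s|^i|u|\lesssim R(\log R)^i,\qquad
\int e^{\rho s}|s|^i|u|\lesssim\ep\int(1+e^s)\lesssim R\quad(0<\rho<1).$$
If a word in (\ref{W}) has a letter of weight $\ga\neq0$, then its other letters have
weight $0$. Therefore, a word of rank $(k',l')$ contributes
$\lesssim R^{k'}(\log R)^{l'}$. Only ranks $\leq(k,l)$ occur, whence
$T\lesssim R^k(\log R)^l$, that is,
$$R^{k-1}(\log R)^l\gtrsim1/\ep.$$
This proves (e) and the lower bounds in (c) and (d).\qed

\section{Construction of closed trajectories}
Our trajectories travel along $H$ to certain points, stay at these points for a long
time using controls in $\cN$, and travel back. Staying at $h$ for the time $\tau$
produces the drift $\tau\Ad(h)p$. The points and the times have to be chosen so that
the components of the drift can be cancelled for all roots at once.

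Let $\mu_1<\dots<\mu_m$ be the norms of the nonzero weights, $m\geq0$. Let
$c_0\in[0,1)$ be an upper bound for the cosines of angles between nonzero weights on
different rays. Fix $M\geq2$ with $1+(M+1)c_0\leq M-1$. A {\it scheme} consists of
numbers $R\geq2$, $\tau_0\geq\dots\geq\tau_m\geq1$ and a positive continuous
increasing function $r$. We shall use controls of size $r(\tau)/\tau$ during the time
$\tau$. Consider a sequence of schemes, whose number is omitted from the notation,
such that
\begin{equation}\label{adm}
R\to\infty,\qquad\log\frac{\tau_0}{\tau_m}\lesssim\log R,\qquad
\frac{r(\tau_0)}R\to\infty,\qquad\frac{r(\tau_m)}{\log R}\to\infty.
\end{equation}
Put $s_0=MR$, $s_i=s_{i-1}+\mu_i^{-1}\log(\tau_{i-1}/\tau_i)$, $I_i=[s_{i-1},s_i]$,
and
$$\tau(s)=\tau_0\ \mbox{ on }[0,s_0],\qquad
\tau(s)=\tau_{i-1}e^{-\mu_i(s-s_{i-1})}\ \mbox{ on }I_i.$$
Then $s_m-s_0\lesssim\log R$, and we may assume that $s_m\leq(M+1)R$. The function
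$\tau(s)e^{\mu_is}$ is constant on $I_i$. If $s_*$ is the point of $I_i$ nearest to
$s\in[0,s_m]$, then
\begin{equation}\label{dec}
\tau(s)e^{\mu_is}\leq e^{-c|s-s_*|}\,\tau(s_*)e^{\mu_is_*}.
\end{equation}
The {\it stations} are the following pairs $(h,\tau)$: the pairs $(h,\tau_0)$ with
$h\in B_0(R)$ and, for each weight $\la\neq0$, the pairs
$$(b\exp sa_\la,\ \tau(s)),\qquad b\in B_\la(R),\quad0\leq s\leq s_m.$$
We say that the latter lie on the ray of $\la$. For all stations $h\in B_0(AR)$.
The {\it generators} are the vectors
\begin{equation}\label{gen}
\tau\Ad(h)y\ \ (y\in\cE),\qquad r(\tau)\Ad(h)y\ \ (y\in\cN),\qquad
R^jy\ \ (y\in\cH^j\cap\cN),
\end{equation}
where $|y|\leq1$ and $(h,\tau)$ is a station. Let $\|\ \|$ be the norm on $\cN$ whose
unit ball is the convex hull of the generators and all their iterated brackets. It
depends on the scheme and satisfies $\|[y,z]\|\leq\|y\|\,\|z\|$.

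\begin{lemma}\label{pos}
There is a nonempty finite set $V\subset H$ such that $\Ad(V)p_{\rm nr}$ generates
$\cE_{\rm nr}$ as a convex cone.
\end{lemma}
\proof The orbit $\Ad(H)p_{\rm nr}$ spans $\cE_{\rm nr}$. If it generated a proper
convex cone, then the dual cone would be nonzero, pointed, and invariant. By the
Perron--Frobenius theorem, each $\Ad(\exp x)$, $x\in\cH$, would have a real eigenvalue
on $\cE_{\rm nr}$. This is false for small generic $x$. So the orbit generates
$\cE_{\rm nr}$, and then a finite part of it does.\qed

\begin{lemma}\label{close}
Suppose that
\begin{equation}\label{neg}
\sup_{(h,\tau)}\|\tau\Ad(h)y\|\to0\quad\mbox{for every }y\in\cE_{\rm re},
\end{equation}
the supremum being taken over stations. Then for infinitely many schemes of the
sequence there is a closed trajectory which consists of a bounded number of arcs with
the following property: for some $\tau\in[\tau_m,\tau_0]$, the arc has duration at
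most $\tau$ and $|u|\leq r(\tau)/\tau$ on it.
\end{lemma}
\proof If the control is the velocity of a curve $h(t)$ in $H$, then a trajectory
starting in $Nh(0)$ has the form $n(t)h(t)$, where $n$ has the velocity $\Ad(h)p$. We
define two kinds of moves. Each of them is a trajectory starting at $e$, depends on a
parameter $t\in(0,t_0)$, where $t_0\leq1$ is a small constant, and ends at a point
\begin{equation}\label{move}
\eta\exp(t\xi)\eta'\in N.
\end{equation}
Here $\eta,\eta'$ are continuous in $t$, and $\|\log\eta\|,\|\log\eta'\|\to0$
uniformly.

For a move of the first kind, take a station $(h,\tau)$, $v\in V$, and $y\in\cN$,
$|y|\leq1$. Go in $H$ from $e$ to $h$: first along a shortest curve in $B_0(R)$ and
then, if $h=b\exp sa_\la$, from $b$ in the direction $a_\la$. Continue to $hv$ along
the translate of a fixed curve from $e$ to $v$. This route has two parts. The first
has length $\lesssim R$ and consists of stations with the time $\tau_0$; pass it at
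the speed $r(\tau_0)/\tau_0$. The second has length $\lesssim\log R$; pass it at the
speed $r(\tau_m)/\tau_m$. By (\ref{gen}), the norm of the velocity of $n$ is
$\lesssim1/\tau_0$ on the first part and $\lesssim1/\tau_m$ on the second. Hence its
integral is
$$\lesssim R/r(\tau_0)+\log R/r(\tau_m)\to0,$$
and by (\ref{CH}) we arrive at $\eta hv$ with $\|\log\eta\|\to0$. Now apply the
constant control $r(\tau)y/\tau$ for the time $t\tau$, and then retrace the route in
$H$. The endpoint is (\ref{move}) with
$$\xi=\Ad(hv)\big(\tau p+r(\tau)y\big).$$

For a move of the second kind, let $y$ or $-y$ belong to a fixed basis of
$\cH^j\cap\cN$, and put $\xi=R^jy$. The standard curve from $e$ to $\exp t\xi$ has
length at most $R$ if $t_0$ is small. Pass it at the speed $r(\tau_0)/\tau_0$. The same
estimate gives (\ref{move}) with $\eta'=e$.

Moves consist of arcs of the required form, and their concatenation multiplies the
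endpoints. It remains to write $e$ as a product of a bounded number of points
(\ref{move}).

Identify $(\cN,\|\ \|)$ with $\R^d$, $d=\dim\cN$, by linear maps which are uniformly
bounded together with their inverses. The brackets become uniformly bounded. Passing
to a subsequence, we may assume that they converge to a nilpotent Lie bracket on
$\R^d$. We may also assume that the vectors $\xi$ of the second kind converge, and
that the compact sets of pairs of linear maps
$$\{(\tau\Ad h|_\cE,\ r(\tau)\Ad h|_\cN):\ (h,\tau)\mbox{ is a station}\}$$
converge in the Hausdorff metric. The limits of the generators generate the limit
algebra. Indeed, every vector of a fixed ball in $\R^d$ is a convex combination of
$d+1$ generators or brackets of generators, each with at most $d$ factors.

Let $\Xi$ be the set of limits of the vectors $\xi$. If $(P,P')$ is a limit pair, then
$\Xi$ contains $P\Ad(v)p+P'\Ad(v)y$ for $v\in V$, $|y|\leq1$. By (\ref{neg}), $P$
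vanishes on $\cE_{\rm re}$. By Lemma~\ref{pos}, the convex cone generated by $\Xi$
contains $P\cE$, and hence $P'\cN$. Thus this cone is a subspace which generates the
limit algebra.

By the Trotter formula, the semigroup generated by $\exp\R^+\Xi$ is therefore dense in
the limit group. By Krener's theorem \cite{Kr}, a finite bracket generating family
of vector fields has an attainable set with interior points even before taking the
closure. Hence, by Sard's theorem, some map
$$\Psi(t_1,\dots,t_q)=\exp(t_1\xi_1)\dots\exp(t_q\xi_q),\qquad\xi_i\in\Xi,\quad t_i>0,$$
has a regular point. The image of its regular points is open, so the dense semigroup
contains the inverse of a point of this image. Appending factors, we may assume that
$\Psi$ takes the value $e$ at a regular point. Subdividing factors, we may assume that
all $t_i<t_0$ there. Then $\Psi$ maps a small $d$-dimensional disc through this point
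diffeomorphically onto a neighborhood of $e$.

Replace each factor by the endpoint (\ref{move}) of a move with $\xi\to\xi_i$. The
resulting continuous maps converge to $\Psi$ uniformly on the disc. By Brouwer's
theorem they eventually take the value $e$.\qed

To verify (\ref{neg}), we introduce the norms
$$\|y\|_0=\sup_{h\in B_0(R)}\|U(h)y\|,\qquad
\|y\|_{\la,s}=\sup_{b\in B_\la(R)}\|U(b\exp sa_\la)y\|,$$
where $\la\neq0$ is a weight and $0\leq s\leq s_m$. They are submultiplicative for the
bracket, the second one depends on $\la$ only through its ray, and
\begin{equation}\label{shift}
\|y\|_{\la,s}=\|e^{(s-s')\nu(a_\la)}y\|_{\la,s'}.
\end{equation}
For $y\in\cN_\ga$ put
$$D(y)=\tau_0\|y\|_0\ \mbox{ if }\ga=0,\qquad
D(y)=\tau_ie^{\mu_is_i}\sup_{s\in I_i}\|y\|_{\ga,s}\ \mbox{ if }|\ga|=\mu_i.$$

\begin{lemma}\label{let}
For fixed $x\in\cH^j$, uniformly in $y\in\cN$,
\begin{equation}\label{nu}
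\|\nu(x)y\|_0\lesssim R^{-j}\|y\|_0,\qquad
\|\nu(x)y\|_{\la,s}\lesssim R^{-j}\|y\|_{\la,s}\ \mbox{ if }\la(x)=0.
\end{equation}
A fixed letter $z$ of length $j$ satisfies
\begin{align}
\|z\|_{\la,s}\lesssim\|z\|_0&\lesssim R^{-j}&&\mbox{if its weight is }0,\label{L0}\\
e^{|\la|s}\|z\|_{\la,s}&\lesssim R^{1-j}/r(\tau(s))&&\mbox{if its weight is }\la\neq0.
\label{L1}
\end{align}
There is $c_1>0$ such that every fixed mixed word $z$ satisfies
\begin{equation}\label{mix}
D(z)\lesssim e^{-c_1R}\,\tau_0/r(\tau_0).
\end{equation}
\end{lemma}
\proof If $\la(x)=0$, $b\in B_\la(R)$, and $|t|\leq1$, then by (\ref{box})
$$b\exp(sa_\la)\exp(tR^jx)=b'\exp sa_\la,\qquad b'\in B_\la(AR).$$
By the first inequality in (\ref{pol}), the polynomial
$t\mapsto U(b\exp sa_\la)e^{tR^j\nu(x)}y$ has norm $\lesssim\|y\|_{\la,s}$ on $[-1,1]$.
By the second one, so does its derivative at $0$. The norm $\|\ \|_0$ is treated in
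the same way. This proves (\ref{nu}). The inequality $\|\ \|_{\la,s}\lesssim\|\ \|_0$
also follows from (\ref{pol}).

By (\ref{gen}) and (\ref{Ad}), $e^{\la(h)}\|U(h)y\|\lesssim|y|/r(\tau)$ for each
station and $y\in\cN_\la$, including $\la=0$. Together with (\ref{nu}) and
$r(\tau_0)\gtrsim R$, this gives (\ref{L0}) and (\ref{L1}) for letters of the first
kind. If $z\in\cH^j\cap\cN$ and $h\in B_0(R)$, then by (\ref{box})
$U(h)z=\sum_{i\geq0}R^iz_i$ with bounded $z_i\in\cH^{j+i}\cap\cN$. So (\ref{L0})
follows from (\ref{gen}).

Let $h\in B_0(AR)$, and let $y\in\cN_\la$ be fixed, $\la\neq0$. Then
$U(h)y=U(\exp s_0a_\la)y'$ with $y'\in\cN_\la$, $|y'|\lesssim R^A$. Hence
$$\|U(h)y\|\lesssim R^Ae^{-MR|\la|}/r(\tau_0).$$
For $\la=0$ we have $\|U(h)y\|\lesssim1$. If a mixed word of weight $\ga$ has letters
of weights $\la_i$, then $\sum|\la_i|>|\ga|$. The scalar factor in the definition of
$D$ is at most $\tau_0R^Ae^{MR|\ga|}$. Multiplying these bounds, we get (\ref{mix}),
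because there are finitely many types of nonzero words.\qed

\begin{lemma}\label{red}
Suppose that $\pre$ lies in an ideal spanned by $\cJ$ and a family of words, and
$D(z)\to0$ for each nonzero word $z$ of this family. Then {\rm(\ref{neg})} holds.
\end{lemma}
\proof The ideal $\cJ$ is spanned by brackets with one factor in $\cE$ and at least one
more factor in $\cN$. By (\ref{gen}), $\|\tau\Ad(h)y\|\lesssim|y|/r(\tau_m)$ for
$y\in\cJ$ and all stations. So $D\to0$ on $\cJ\cap\cN_\ga$, by (\ref{Ad}). The given
ideal contains $\cE_\ga$ for each real root $\ga$. Hence $D\to0$ uniformly on the
euclidean unit ball of $\cE_\ga$.

Let $y\in\cE_\ga$, so that $\Ad(h)y=e^{\ga(h)}U(h)y$. For $\ga=0$, (\ref{neg}) follows
from (\ref{pol}). Let $|\ga|=\mu_i$. For a station on the ray of $\ga$, (\ref{dec})
and (\ref{shift}) give
$$\|\tau\Ad(h)y\|\leq D\big(e^{-c|s-s_*|}e^{(s-s_*)\nu(a_\ga)}y\big),$$
and the argument of $D$ is a bounded vector in $\cE_\ga$. For any other station,
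$\ga(h)\leq(M-1)R|\ga|$ by the choice of $M$. Therefore,
$\tau\Ad(h)y=\tau_0\Ad(\exp s_0a_\ga)y'$, where $y'\in\cE_\ga$ and
$|y'|\lesssim R^Ae^{-R|\ga|}$. By (\ref{gen}), the norm of this vector is at most
$|y'|\to0$.\qed

\proof[Proof of the upper bounds in Theorem 1]
Put $\Phi(R)=R^{k-1}(\log R)^l$ in the cases (c), (d), $\Phi(R)=e^{c_1R}$ in the case
(b), and $\Phi=\infty$ in the case (a). We claim that for any sequences $\ep\to0$,
$R\to\infty$, $\Lambda\to\infty$,
\begin{equation}\label{claim}
\ep\,\Phi(R)\gtrsim\Lambda^2\quad\Longrightarrow\quad
T(\ep)\lesssim\Lambda R/\ep\ \mbox{ along a subsequence}.
\end{equation}
Take $r(\tau)=\ep\tau$ and $\tau_0=\Lambda R/\ep$. If $p$ has a rank $(k,l)$ with
$l\geq1$, then $m\geq1$, and we put $\tau_i=\tau_0R^{-i/(2md)}$, $d=\dim\cN$. Otherwise
put $\tau_i=\tau_0$. Conditions (\ref{adm}) hold. By Lemmas~\ref{close}
and~\ref{red}, it is sufficient to prove
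\begin{equation}\label{goal}
D(z)\lesssim\frac\Lambda{\ep\,\Phi(R)}
\end{equation}
for mixed words in the cases (b)--(d), and for words of rank $\geq(k,l)$ in the cases
(c), (d). In the case (a) no words are needed.

For mixed words (\ref{goal}) follows from (\ref{mix}). Let $z\neq0$ be a word of length
$k'\geq k$ which is not mixed and has $q\leq d$ letters of nonzero weight. The norms of
their weights add up to the norm of the weight of $z$. By (\ref{L0}) and (\ref{L1}),
$$D(z)\lesssim\Lambda\ep^{-1}R^{1-k'}\ \ (q=0),\qquad
D(z)\lesssim\ep^{-1}R^{1-k'}\Big(\frac R{\ep\tau_m}\Big)^{q-1}\ \ (q\geq1).$$
The last factor is at most $1$ if $l=0$, and at most $\sqrt R$ if $l\geq1$. This proves
(\ref{goal}) unless $l\geq1$ and $k'=k$. In that case $z$ has exactly one letter of
nonzero weight $\ga$, $|\ga|=\mu_i$, and the height of this letter is $l'\geq l$. For
fixed $y\in\cN_\ga$, (\ref{L1}) says that $D(y)\lesssim1/\ep$. Since
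$|I_i|\asymp\log R$, Markov's inequality for $s\mapsto U(b)e^{s\nu(a_\ga)}y$ on $I_i$
gives
$$D(\nu(a_\ga)^{l'}y)\lesssim\ep^{-1}(\log R)^{-l'}.$$
Now (\ref{nu}) and (\ref{L0}) yield $D(z)\lesssim\ep^{-1}R^{1-k}(\log R)^{-l'}$. Thus
(\ref{claim}) is proved.

In the cases (a), (b), (c) let $R_0$ be $1$, $|\log\ep|$,
$(\ep|\log\ep|^l)^{-1/(k-1)}$, respectively. If the upper bound fails, then
$T(\ep)\geq\Lambda^4R_0/\ep$ for some sequences $\ep\to0$, $\Lambda\to\infty$. This
contradicts (\ref{claim}) with $R=\Lambda^2R_0$. If it fails in the case (d), then
$\log T(\ep)\geq\Lambda^3\ep^{-1/l}$ for such sequences. This contradicts
(\ref{claim}) with $\log R=\Lambda^2\ep^{-1/l}$.\qed

\section{Attainable sets}
For a cone with the degree of contact $\ka$, the integral $\int|u|^\ka$ measures how
far the lift of a trajectory has to move along the factor $\R$. So we have to decide
whether it can be small on closed trajectories of duration at least $1$. Put
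$w=1-1/\ka$. Then $\ka>\ka_0$ means $w>\om$, and $\ka<\ka_0$ means $w<\om$.

\begin{lemma}\label{cheap}
If $w>\om$, then there is a sequence of closed trajectories with $\sup|u|\to0$ and
$\int|u|^\ka\to0$.
\end{lemma}
\proof Since $\om<1$, we have $p\in\cN$. Fix $\om<w_2<w_1<w$ and $0<\theta<w_2-\om$. Let
$\tau_0\to\infty$, and put
$$r(\tau)=\tau^{w_1},\qquad R=\tau_0^{w_2},\qquad\tau_i=\tau_{i-1}^\theta.$$
Conditions (\ref{adm}) hold. On each arc in Lemma~\ref{close} we have
$|u|\leq\tau^{w_1-1}\to0$ and $\int|u|^\ka\leq\tau^{\ka(w_1-w)}\to0$. By
Lemma~\ref{red}, it remains to show that $D(z)\to0$ for words $z$ of index $\leq\om$.

For mixed words this follows from (\ref{mix}). If all letters have weight $0$ and the
length is $k$, then $kw_2>1$, and $D(z)\lesssim\tau_0R^{-k}\to0$ by (\ref{L0}). Let $z$
be a word of weight $\ga$, $|\ga|=\mu_i$, which is not mixed, and let $s\in I_i$. Apply
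(\ref{L1}) to vectors of $\cN_{\rho\ga}$ at both endpoints of $I_i$, then
(\ref{shift}), and then (\ref{nu}). Since $|I_i|\lesssim\log R$ and
$e^{\mu_i|I_i|}\leq\tau_{i-1}$, we find that a letter $y$ of weight $\rho\ga$,
$\rho>0$, and length $j$ satisfies
$$e^{\rho\mu_is_i}\|y\|_{\ga,s}\lesssim(\log R)^AR^{1-j}\min\{1,\tau_{i-1}^{\rho-w_1}\}.$$
A letter of weight $0$ has norm $\lesssim R^{-1}$. The index of $z$ is at most $\om$,
so some letter has weight $0$, or $j\geq2$, or $\rho\leq\om$. As
$R^{-1}\leq\tau_{i-1}^{\om-w_2}$, in each case
$$D(z)\lesssim(\log R)^A\,\tau_i\,\tau_{i-1}^{\om-w_2}
=(\log R)^A\,\tau_{i-1}^{\theta+\om-w_2}.$$
This tends to zero, since $\tau_{i-1}$ is a fixed positive power of $R$.\qed

\begin{lemma}\label{dear}
If $w<\om$, then $\int|u|^\ka\gtrsim1$ for all closed trajectories with $T\geq1$.
\end{lemma}
\proof Put $\delta=(\int|u|^\ka)^{1/\ka}$ and suppose that $\delta\leq1$. By H\"older's
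inequality, $\int|u|\leq\delta T^w$. For $p\notin\cN$ the assertion follows from
(\ref{ab}). Otherwise $\delta>0$ by (\ref{one}), and we apply Lemma~\ref{low} to
$\cI=\cQ(w)$. The words in (\ref{W}) have index $>w$.

If $\ga=0$, then their lengths are less than $1/w$. Taking $R=\delta T^w$, we get
$T\lesssim\delta T$.

If $\ga\neq0$, normalize $s$ by $\max s=0$ and put $W=\int e^s$. The oscillation of $s$
on a unit interval is $\lesssim\delta$, so $W\gtrsim1$. Each word consists of letters
of length $1$ and weights $\rho\ga$ with $\rho>w$; hence it has fewer than $1/w$
letters. Since $s\leq0$, the factor of a letter is
$$\int e^{\rho s}|s|^l|u|\lesssim\int e^{ws}|u|\leq\delta W^w.$$
Thus $W\lesssim\delta W$. In both cases $\delta\gtrsim1$.\qed

\proof[Proof of Theorem 2]
(1) For small $y\in\cG$, the point of $C$ nearest to $p+y$ has the form
$(t,p+y+\zeta(y))$, where $\zeta$ is continuous and $t,|\zeta(y)|\lesssim|y|^\ka$. For
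small $u$, the map $y\mapsto u-\zeta(y)$ has a fixed point in the ball $|y|\leq2|u|$.
Hence the convex function
$$\varphi(u)=\min\{t:\ (t,p+u)\in C\}$$
is defined near $0$, and $\varphi(u)\lesssim|u|^\ka$.

Fix $\beta>0$ and take the trajectories $g$ of Lemma~\ref{cheap}, starting at $e$. Their
durations tend to infinity by (\ref{one}). The curve in $\R\times G$ which starts at the
identity and has the velocity $(\varphi(u),p+u)$ on $[\beta,T]$ ends at
$$\Big(\int_\beta^T\varphi(u)\,dt,\ g(\beta)^{-1}\Big)\ \longrightarrow\ (0,\exp(-\beta p)).$$
Therefore, the closed convex cone $L=\{\xi:\ \exp\R^+\xi\subseteq\gR(C)\}$ contains $-p$
as well as $C$. For $y\in\cG$ it contains $t^{-1}(\varphi(ty),ty)$ for small $t>0$, and
hence the limit $(0,y)$. Since $C\not\subseteq\cG$, we get $L=\R^+\times\cG$ and
$\gR(C)=\R^+\times G$.

(2) Every $(t,x)\in C$ with $t>0$ can be written as $(t,\beta(p+u))$ with $\beta>0$ and
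$\beta|u|^\ka\lesssim t$. Indeed, if $x$ lies in a narrow open cone around $p$, take
$u\perp p$; then $|u|^\ka\lesssim\dist(p+u,C)\leq t/\beta$. Otherwise $|x|\lesssim t$ by
compactness, because $C\cap\cG=\R^+p$, and we take $\beta=t$.

Suppose that $\exp(-p)\in\gR(C)$. This point is a limit of finite products of
exponentials of interior points of $C$. So there are trajectories starting at $e$ with
$\int|u|^\ka\to0$ whose endpoints $g$ tend to $\exp(-p)$. Put
$\zeta=\log(\exp(-p)g^{-1})\to0$, and close them by the arcs
$g\exp(tp)\exp(t\zeta)$, $0\leq t\leq1$. The controls of these arcs tend to zero
uniformly. We obtain closed trajectories with $T\geq1$ and $\int|u|^\ka\to0$, contrary
to Lemma~\ref{dear}.\qed

\end{document}
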